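# Securitization under Arbitrary Amortization: Near-Optimal Selection with a Tolerance, Tight Ratios without

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Asset-Backed Securitization (ABS), amortizing assets are handed over at many dates, and their outstanding principal must stay below that of a main loan. Mansini and Pferschy modelled the selection of the assets as an integer program and gave 1/2-approximation algorithms for constant principal installments.

We study this model for arbitrary non-increasing amortization schedules, arbitrary date-dependent profits and any number of dates. For every fixed ε > 0, a deterministic polynomial time algorithm reaches 1 − ε times the optimal value while exceeding the main loan by at most ε times its largest value. If the assets lag behind the repayment of the main loan by at most a constant factor, the excess can be kept below ε times the current value of the loan.

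Under the same condition we determine what is possible without any excess. If each asset is always at most a fraction α of the main loan, where 1/(k+1) < α < 1/k for an integer k ≥ 1, then the ratio k/(k+1) − ε can be achieved. The ratio k/(k+1) + ε is NP-hard to achieve, even for the original objective and with a lag factor arbitrarily close to 1.

**Keywords:** asset-backed securitization, approximation scheme, incremental knapsack problem, resource augmentation

## 1. Introducing ABS with arbitrary amortization

A bank that securitizes lease or mortgage contracts receives a long term loan, the *main loan*, and hands over contracts in return. As the customers repay, the outstanding principal of these assets shrinks, and further assets can be added at given *settlement dates*. An asset that has been handed over stays in the portfolio, and the portfolio must never exceed the outstanding principal of the main loan. The bank has to decide which assets to select and when.

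Mansini and Speranza [15] treated the selection at a single date under *French amortization* (constant total installments) as a multidimensional knapsack problem. Mansini and Pferschy [13] introduced the model with many dates, which is valid for every amortization rule. They analyzed it for *Italian amortization* (constant principal installments), with the area under the portfolio's outstanding principal as objective, and obtained two 1/2-approximation algorithms. Their proofs use the fact that one ordering of the assets is best at all dates. They also observed that bad instances need very large assets. A two-period version is studied in [14].

The ordering disappears once amortization rules, interest rates or margins differ between assets. We are not aware of any guarantee for an unbounded number of dates that covers French amortization with individual rates, let alone arbitrary schedules.

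Two special cases have a literature of their own. If the assets do not amortize and the capacity grows, we obtain the *incremental knapsack problem*. It is strongly NP-hard [4] and has approximation schemes for profits of product form [1, 8]; see also [7]. For arbitrary profits, Faenza, Segev and Zhang [9] gave a (1/2 − ε)-approximation and a quasi-polynomial scheme.

If every asset is repaid in one sum and is profitable at only one date, we obtain *unsplittable flow on a path*, for which Grandoni, Mömke and Wiese [11] found an approximation scheme. Letting tasks choose their position can make that problem much harder. With time windows it is APX-hard, and the algorithm of [2] reaches a factor 2 + ε in quasi-polynomial time with enlarged capacities. The general ABS model combines a choice of dates, assets that leave, and weights that pass through many orders of magnitude.

This paper has two aims. The first is to show that a small tolerance in the capacity makes the general model tractable. For every fixed ε we compute in polynomial time a selection of value at least 1 − ε times the optimum that exceeds the main loan by at most ε times its largest value (Theorem 6). This requires only that no outstanding principal of an asset increases. The tolerance becomes relative to the current value of the loan if a parameter called the *lag* is bounded. This covers all mixtures of Italian and French contracts with a bounded product of interest rate and term.

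The second aim is to find the exact effect of large assets when there is no tolerance. Let the lag be at most a constant κ > 1, and let no asset ever exceed a fraction α of the loan, where 1/(k+1) < α < 1/k. Unless P = NP, the best possible ratio is then k/(k+1), up to an arbitrarily small ε (Theorems 8 and 9). For 1/2 < α < 1 this is the ratio 1/2 of [13].

The main obstacle is that a dynamic program moving through time cannot remember which assets it has used. We therefore decide about each asset at one *release date* and commit its selection date in advance. The central step (Lemma 3) shows that release dates can be generated with logarithmic memory while the total commitment stays bounded. Its proof measures time by the profit that an optimal solution has collected. The committed weights are then rounded randomly and stored in logarithmically many bits, and the resulting decision process is solved exactly and derandomized.

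Section 2 defines the model, Section 3 presents the scheme with a tolerance, and Section 4 treats strict feasibility.

## 2. Formal problem definition

There are assets $i=1,\dots,m$ and settlement dates $t=0,\dots,T$. The main loan has outstanding principal $C_{0t}>0$. Asset $i$ has outstanding principals $C_{i0}\ge C_{i1}\ge\dots\ge C_{iT}\ge0$ and yields a profit $p_{it}\ge 0$ if it is selected at date $t$. All these numbers are rational and are listed in the input. The model of [13] is

$$
\text{(ABS)}\qquad v:=\max\ \sum_{i=1}^m\sum_{t=0}^T p_{it}x_{it}
$$
$$
\sum_{t=0}^T x_{it}\le1\quad\text{for all } i, \tag{1}
$$
$$
\sum_{i=1}^m C_{it}\sum_{\tau=0}^t x_{i\tau}\le C_{0t}\quad\text{for all } t, \tag{2}
$$

with $x_{it}\in\{0,1\}$. If every period is a settlement date, the *area objective* of [13] is $p_{it}=\sum_{t'\ge t}C_{it'}$. Our algorithms allow arbitrary profits.

A pair $o=(i,\tau)$ is called an *option* with *date* $\tau$ and profit $p_o$. A *selection* $X$ is a set of options satisfying (1), and $p(X)$ is its total profit. It is *feasible* if it also satisfies (2).

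A *reference schedule* is a sequence $G_t\ge C_{0t}$ such that $C_{it}/G_t$ is non-increasing in $t$ for every asset. Let $\rho_t\le1$ be the largest ratio $C_{i,t+1}/C_{it}$ over the assets with $C_{it}>0$, and let $\rho_t=0$ if there are none. The monotonicity condition says that $G_{t+1}\ge\rho_tG_t$, which gives the following.

**Observation 1.** *The pointwise smallest reference schedule is $G_0=C_{00}$, $G_{t+1}=\max\{C_{0,t+1},\rho_tG_t\}$. It satisfies $G_t\le\max_{\tau\le t}C_{0\tau}$.*

From now on $G$ denotes this schedule. The *lag* of an instance is $\max_t G_t/C_{0t}$, and its *concentration* is $\max_{i,t}C_{it}/C_{0t}$.

**Observation 2.**

*(a) If $C_{it}/C_{0t}$ is non-increasing for every asset, the lag is 1. This includes the incremental knapsack problem, and Italian assets under an Italian main loan whose term is at least as long as theirs.*

*(b) If the main loan is non-increasing and $C_{0T}\ge C_{00}/\kappa$, the lag is at most $\kappa$ for arbitrary assets.*

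*(c) Let the main loan have term $n$ and let all assets have terms at most $n$. If each of these contracts is Italian, or French with its own rate of at most $\mu$ per period, the lag is at most $1+n\mu$.*

**Proof:** Parts (a) and (b) follow from Observation 1. For (c) we may assume $\mu>0$; put $\lambda=\ln(1+\mu)$. At time $s<n_i$, a French contract with term $n_i$ has an outstanding principal proportional to $1-e^{-\lambda_i(n_i-s)}$ for some $\lambda_i\le\lambda$. The Italian rule is the limit $\lambda_i\to0$. The relative rate of decrease is $\lambda_i/(e^{\lambda_i(n_i-s)}-1)$, which is decreasing in both $\lambda_i$ and $n_i$.

Hence $C_{00}(1-e^{-\lambda(n-s)})/(1-e^{-\lambda n})$ defines a reference schedule. It is at most $C_{00}\lambda(n-s)/(1-e^{-\lambda n})$, while the main loan is at least $C_{00}(n-s)/n$ by concavity. The ratio of these two bounds is $\lambda n/(1-e^{-\lambda n})\le1+\lambda n\le 1+n\mu$. □

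Some bound on the lag is needed for relative guarantees. Given a graph on $m$ vertices, take an asset for each vertex and a date for each edge, with capacity 1. Let the two endpoints weigh $3/4$ at that date and all other assets $1/(4m)$. Multiplying the data of date $t$ by $(3m)^{-t}$ makes all schedules non-increasing. With profit 1 at date 0 and no profit later, this is the independent set problem, even if (2) may be violated by any factor below $3/2$.

In the sequel we use the normalized *weights* and *capacities*
$$
w_{it}=C_{it}/G_t,\qquad c_t=C_{0t}/G_t\le1 .
$$
The weights are non-increasing in $t$. The *load* of a selection at date $t$ is the sum of $w_{it}$ over its options $(i,\tau)$ with $\tau\le t$.

## 3. An approximation scheme with a tolerance

Throughout this section $\varepsilon=1/q$ for an integer $q\ge8$.

### 3.1. Preprocessing

Discard every option that is infeasible on its own. Each remaining option $(i,\tau)$ has $w_{i\tau}\le1$. We may assume that one of them has positive profit. Scale the profits so that the largest equals $qm$; then $v\ge qm$. Round them down to integers, which costs at most $m\le\varepsilon v$, and discard options of profit zero. Replace all weights below $\varepsilon/m$ by zero. This lowers the load of a selection by at most $\varepsilon$ at each date.

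Next we apply the usual shifting argument. The *class* of an option is $\lfloor\log_q p_o\rfloor$. For a shift $s\in\{0,\dots,q-1\}$, discard all options whose class is congruent to $s$ modulo $q$. The remaining classes form runs of consecutive integers. For each asset and each run in which it has options, create an *item* $a$ with these options and with the weights $w_{at}$ of the asset. Let $\pi_a$ be the largest profit of an option of $a$. Every option $o$ of $a$ satisfies
$$
p_o\le\pi_a\le R\,p_o,\qquad R:=q^q. \tag{3}
$$

We now treat the items as separate assets. Options of the same asset in different runs differ in profit by a factor of at least $q$. So a selection of items can be turned into a selection of assets by keeping the most profitable option of each asset. This does not increase the load and retains a fraction $1-\varepsilon$ of the profit.

There are $N\le m(T+1)$ items, and every selection has profit at most $P:=qmN$. For at least one shift there is a feasible selection $X^*$ of items with
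$$
Y:=p(X^*)\ge(1-2\varepsilon)v. \tag{4}
$$
The analysis refers to such a shift.

### 3.2. Release dates

Arrange the dates as the nodes of a balanced binary search tree with $L=\lceil\log_2(T+2)\rceil$ levels. Every node counts as its own ancestor, and every subtree is an interval of dates. For $x\le y$, the lowest common ancestor $\operatorname{lca}(x,y)$ is the unique node of least depth in $[x,y]$.

The function $\operatorname{lca}$ is non-decreasing in both arguments. Indeed, if $x\le x'$, $y\le y'$ and $\operatorname{lca}(x',y')<\operatorname{lca}(x,y)$, then both nodes would lie in both intervals, contradicting uniqueness.

We also use that there are $O(4^s)$ subtrees that contain the root and have at most $s$ nodes. Such a subtree is described by two bits per node.

Let $H=\lceil\log_2(q^2m^2)\rceil$. A *frontier* is a sequence of dates $f_0\le f_1\le\dots\le f_H$ that have at most $3qL$ distinct ancestors in total. Choosing first the set of ancestors and then the sequence shows that there are $2^{O(qL+H)}$ frontiers, a polynomial number for fixed $q$. A frontier $f$ *releases* item $a$ if
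$$
2^h w_{at}<\pi_a\qquad\text{for all } h\in\{0,\dots,H\}\text{ and all dates } t>f_h. \tag{5}
$$

Frontiers are ordered componentwise. We add a smallest frontier $\bot$ that releases nothing. If $f$ releases an item, so does every $f'\ge f$.

A *plan* is a sequence of frontiers $F_0\le F_1\le\dots\le F_T$. The *release date* $d_a$ of item $a$ is the first $t$ for which $F_t$ releases $a$. Thus two consecutive frontiers suffice to recognize the items with release date $t$, and no item is released twice.

**Lemma 3.** *There are a plan and a selection $X\subseteq X^*$ with $p(X)\ge(1-3\varepsilon)Y$ such that $d_a\le\tau$ for all $(a,\tau)\in X$ and, at every date $t$,*
$$
\sum_{(a,\tau)\in X:\ d_a\le t} w_{a,\max\{t,\tau\}}\ \le\ B:=2+4q^2R. \tag{6}
$$

**Proof:** Sort the options of $X^*$ by date and assign to them consecutive half-open intervals $I_o\subseteq[0,Y)$ of length $p_o$. For $u\in I_o$ let $\varphi(u)$ be the date of $o$, and let $\varphi(u)=T$ for $u\ge Y$. The function $\varphi$ is non-decreasing. With $\Delta_h=q2^h$, define for $u\in[0,Y)$
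$$
f_h(u)=\operatorname{lca}\big(\varphi(u+\Delta_h),\ \varphi(u+2\Delta_h)\big).
$$
Then
$$
\varphi(u+\Delta_h)\le f_h(u)\le\varphi(u+2\Delta_h), \tag{7}
$$
and $f_h(u)$ is non-decreasing in both $h$ and $u$. We delete options from $X^*$ in three steps, each of which costs at most $\varepsilon Y$.

*Step 1: most sequences $f(u)$ are frontiers.* Let $Z(u)$ be the set of ancestors of $f_0(u),\dots,f_H(u)$. For a node $z$ that is not an ancestor of $T$, let $J_z\subseteq[0,Y)$ be the interval of all $u$ such that $\varphi(u)$ lies in the subtree of $z$. The lengths of these intervals satisfy $\sum_z|J_z|\le LY$.

If $z\in Z(u)$, then $J_z\supseteq[u+\Delta_h,u+2\Delta_h]$ for some $h$. Hence $\Delta_h\le|J_z|$, and $u$ lies in $J_z$ or at most $|J_z|$ to its left. The set of such $u$ has measure at most $2|J_z|$. Adding the at most $L$ ancestors of $T$, we get
$$
\int_0^Y|Z(u)|\,du\le3LY .
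$$
So $f(u)$ is a frontier outside a set of measure at most $\varepsilon Y$. Delete every option whose interval lies within this set. For each other option $o$ fix a point $u_o\in I_o$ such that $f(u_o)$ is a frontier.

*Step 2: most items are released in time.* For $o=(a,\tau)\in X^*$ put
$$
A_o=\int_{\{u\in[0,Y):\ \varphi(u)\ge\tau\}}w_{a,\varphi(u)}\,du .
$$
The load of $X^*$ is at most 1 at every date, so $\sum_oA_o\le Y$. Delete the options with $A_o\ge qp_o$. Their total profit is at most $\varepsilon Y$. Let $X'$ be the set of options that remain.

We claim that $f(u_o)$ releases $a$ for every $o=(a,\tau)\in X'$. Otherwise, by (5) and (7), there are $h$ and a date $t>\varphi(u_o+\Delta_h)$ with $w_{at}\ge\pi_a/2^h$. Since $t\le T$, we have $u_o+\Delta_h<Y$. For all $u\in[u_o,u_o+\Delta_h]$ we have $\tau\le\varphi(u)<t$ and therefore $w_{a,\varphi(u)}\ge\pi_a/2^h$. This gives $A_o\ge q\pi_a\ge qp_o$, a contradiction.

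Let $F_t=f(u_o)$ for the last option $o\in X'$ with date at most $t$, and let $F_t=\bot$ if there is none. This is a plan, and $d_a\le\tau$ for all $(a,\tau)\in X'$.

*Step 3: few items are released much too early.* Define
$$
W(t)=\sum_{(a,\tau)\in X':\ d_a<t<\tau}w_{a\tau}.
$$
Consider $o=(a,\tau)\in X'$ with $w:=w_{a\tau}>0$. By the preprocessing, $1\le\pi_a/w\le q^2m^2$. So there is an $h\in\{0,\dots,H\}$ with $\pi_a\le2^hw\le2\pi_a$.

We have $F_{d_a}=f(u')$ for some $u'$ with $\varphi(u')\le d_a$. This frontier releases $a$, so (5) and (7) give $\tau\le f_h(u')\le\varphi(u'+2\Delta_h)$. Every $u$ with $d_a<\varphi(u)<\tau$ therefore lies between $u'$ and $u'+2\Delta_h$. By (3), the contribution of $o$ to $\int_0^YW(\varphi(u))\,du$ is at most
$$
2\Delta_hw\le4q\pi_a\le4qRp_o .
$$
The whole integral is thus at most $4qRY$. Delete the options whose date $\tau$ has $W(\tau)>4q^2R$. Their intervals have total length at most $\varepsilon Y$. Let $X$ be the set of options that remain.

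It remains to verify (6). Options with $\tau\le t$ contribute at most 1 by feasibility. If $X$ has options with $d_a\le t<\tau$, let $t'$ be the smallest of their dates. Those with $\tau=t'$ contribute at most 1, again by feasibility. The others satisfy $d_a<t'<\tau$ and contribute at most $W(t')\le4q^2R$. □

### 3.3. Storing the committed weights

We shall have to store logarithmically many future dates. Listing them would take too many bits, so we use a digital search tree [6]. The error bound below is the same as for the q-digest of Shrivastava et al. [17].

A *table* places tokens on the nodes of the search tree and is initially empty. To *record* a date $x$, walk from the root to $x$ and put a token on the first empty node. If there is no empty node on this path, put the token on $x$.

The *$t$-summary* of a table consists of three parts:

- the total number of tokens on nodes $z\le t$;
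- the number of tokens on each node $z>t$;
- the set of non-empty ancestors of $t$.

**Lemma 4.**

*(a) For every $t$, the number of tokens on nodes $z\le t$ differs by at most $L$ from the number of recorded dates $x\le t$, counted with multiplicity. The same holds for $z>t$ and $x>t$.*

*(b) The $t$-summary determines the $(t+1)$-summary. It also determines the new $t$-summary after a date $x\ge t$ is recorded.*

*(c) For fixed $t$, the tables with at most $M'$ tokens in total and at most $M$ tokens on nodes $z>t$ have at most $(M'+1)\,2^{O(M+L)}$ different $t$-summaries.*

**Proof:** (a) Call a token *displaced* if it lies on a node $z$ other than its date $x$. A displaced token is only put on an empty node, so each node holds at most one. If a token is counted wrongly, then $x\le t<z$ or $z\le t<x$. As $x$ lies in the subtree of $z$, so does $t$. There are at most $L$ such nodes $z$.

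(b) Every ancestor of a date $x\ge t$ is either larger than $t$ or an ancestor of $t$. So the summary describes all nodes that have to be inspected.

(c) The non-empty nodes are closed under taking ancestors. By the argument for (b), so are the nodes that are larger than $t$ or ancestors of $t$. The nodes with both properties form a subtree that contains the root, unless it is empty, and has at most $M+L$ nodes. Given this subtree, there are at most $2^M$ ways to assign positive counts with sum at most $M$ to its nodes $z>t$. □

Put
$$
U=3q^2\big(L+\lceil\log_2(2qP)\rceil\big).
$$
This choice ensures that
$$
L\le\varepsilon U,\qquad 2(T+1)e^{-\varepsilon^2U/3}\le\varepsilon,\qquad \ln\big((T+1)P\big)\le\varepsilon^2U. \tag{8}
$$

To *round* an option $o=(a,\tau)$, draw $\theta$ uniformly from $[0,1)$ and set
$$
r_o(t)=\lfloor Uw_{at}+\theta\rfloor\quad(t\ge\tau),\qquad r_o(t)=0\quad(t<\tau).
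$$
For $t\ge\tau$ this function is non-increasing and at most $U$. Its value is $\lfloor Uw_{at}\rfloor$ plus a 0–1 variable, and its mean is $Uw_{at}$. There are at most $T+2$ possible functions $r_o$, and their probabilities are rational and easy to compute.

We keep two tables. To *store* $r_o$, record the date $\tau$ exactly $r_o(\tau)$ times in the *entry table*. Then record each date $t>\tau$ exactly $r_o(t-1)-r_o(t)$ times in the *exit table*.

Let $r(t)$ be the sum of $r_o(t)$ over the stored options. It equals the number of entries up to date $t$ minus the number of exits up to date $t$. Let $\hat r(t)$ be the corresponding difference of the token counts on nodes $z\le t$. Lemma 4(a) gives
$$
|\hat r(t)-r(t)|\le2L. \tag{9}
$$
It also shows that in each table the number of tokens on nodes $z>t$ is at most
$$
L+\sum_{o=(a,\tau)\text{ stored}}r_o(\max\{t,\tau\}). \tag{10}
$$

### 3.4. The algorithm

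Let $M=2BU+L$. Figure 1 describes a process in which a player makes the choices and the rounding is random.

```
Process ABS-Sweep:
  start with empty tables and the frontier F(-1) = ⊥
  for t = 0 to T
     choose a frontier F(t) ≥ F(t-1)
     for every item a released by F(t) but not by F(t-1), in index order
        choose an option o = (a, τ) with τ ≥ t, or none
        if o is chosen then
           round o and store the result
           fail if a table has more than M tokens on nodes z > t
     fail if r̂(t) > U(c_t + ε) + 2L
  the payoff is the profit of the chosen options (0 after a failure)
```

*Figure 1.* The decision process for (ABS).

Every item is considered at most once, so the chosen options form a selection. Options chosen after round $t$ have later dates. The value $r(t)$ is therefore final when it is tested.

A *state* consists of the position in the two loops, the last two frontiers, the $t$-summaries of both tables, and the profit chosen so far. By Lemma 4(b), it determines the available choices and the distribution of the next state.

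The profit is an integer of at most $P$, and a table holds at most $NU$ tokens. By Lemma 4(c) and the bound on the number of frontiers, the number of states is
$$
\big(qm(T+1)\big)^{O(q^{q+4})}.
$$
The process is acyclic. Backward induction thus computes in polynomial time, for every state, an optimal choice and the largest expected payoff $V$. All probabilities have a common denominator of polynomial length and a run has at most $N$ draws, so the numbers have polynomial length. Let $V_0$ be the value of the initial state.

**Lemma 5.** $V_0\ge(1-6\varepsilon)v$.

**Proof:** Let the player follow the plan of Lemma 3 and choose each option $(a,\tau)\in X$ in round $d_a$. The roundings of these options are independent.

For each $t$, the variable $r(t)$ is a sum of independent 0–1 variables, some of them constant, with mean at most $Uc_t\le U$. By the Chernoff bound it exceeds $U(c_t+\varepsilon)$ with probability at most $e^{-\varepsilon^2U/3}$.

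By (6), the sum in (10) over all options chosen up to round $t$ has mean at most $BU$. It exceeds $2BU$ with probability at most $e^{-BU/3}\le e^{-\varepsilon^2U/3}$.

By (8), with probability at least $1-\varepsilon$ none of these $2(T+1)$ events occurs. In that case (9) and (10) show that the process does not fail. Hence $V_0\ge(1-\varepsilon)p(X)$, and the claim follows from Lemma 3 and (4). □

An optimal player may react to the random outcomes, and a lucky rounding may hide a large load. We exclude this, and remove the randomness, with a pessimistic estimator in the sense of Raghavan [16]. For the options chosen so far define
$$
Q_t=\prod_o\frac{(1-\varepsilon)^{r_o(t)}}{\mathbb E\big[(1-\varepsilon)^{r_o(t)}\big]},\qquad
\Phi=V-\frac1{T+1}\sum_{t=0}^TQ_t ,
$$
where each expectation is over a single rounding of $o$ and $V$ is the value of the current state.

Algorithm **ABS-Scheme** takes the shift with the largest $V_0$ and runs the process once with optimal choices. Whenever an option is rounded, it picks the outcome that maximizes $\Phi$. Finally it converts the selection of items into a selection of assets as in Section 3.1.

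**Theorem 6.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that computes, for every instance of (ABS), a selection with profit at least $(1-\varepsilon)v$ and*
$$
\sum_{i=1}^mC_{it}\sum_{\tau=0}^tx_{i\tau}\le C_{0t}+\varepsilon G_t\qquad\text{for all }t .
$$
*In particular, the excess is at most $\varepsilon\max_\tau C_{0\tau}$. It is at most $\varepsilon\kappa C_{0t}$ if the lag is at most $\kappa$.*

**Proof:** Initially $\Phi=V_0-1$. This is positive by Lemma 5, since $\varepsilon\le1/8$ and $v\ge8$. An optimal choice followed by a random rounding preserves the expectation of $V$ and of every $Q_t$. So ABS-Scheme never decreases $\Phi$.

At the end, $V$ is the payoff. It follows that the run does not fail, that its profit is at least $V_0-1\ge(1-7\varepsilon)v$, and that $Q_t\le(T+1)P$ for all $t$.

If $r_o(t)$ has mean $y$, then
$$
\mathbb E\big[(1-\varepsilon)^{r_o(t)}\big]=(1-\varepsilon)^{\lfloor y\rfloor}\big(1-\varepsilon(y-\lfloor y\rfloor)\big)\le e^{-\varepsilon y}.
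$$
Writing $\ell(t)$ for the load of the chosen options, we obtain $Q_t\ge(1-\varepsilon)^{r(t)}e^{\varepsilon U\ell(t)}$.

The test in round $t$ was passed, so (8) and (9) give $r(t)\le U(c_t+5\varepsilon)$. Taking logarithms and using $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$ yields
$$
\ell(t)\le\frac{r(t)}{(1-\varepsilon)U}+\frac{\ln((T+1)P)}{\varepsilon U}
\le\frac{c_t+5\varepsilon}{1-\varepsilon}+\varepsilon\le c_t+8\varepsilon .
$$

After returning to the assets and their original weights, the profit is at least $(1-8\varepsilon)v$ and the load is at most $c_t+9\varepsilon$. Running the algorithm with an accuracy nine times smaller proves the theorem. □

## 4. Tight ratios without a tolerance

### 4.1. Restoring feasibility

We now remove the excess by deleting options. Deletions have been used to create slack for unsplittable flow in [12]. The next lemma uses sampling followed by corrections in the order of the dates, an idea applied to resource allocation in [5].

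Let $\delta\in(0,1]$ be rational, let $1/\varepsilon\ge2$ be a power of two, and put $\sigma=\varepsilon^2\delta/8$. For $o=(i,\tau)$ let $y_o(t)=\min\{w_{it},\sigma\}$ if $t\ge\tau$, and $y_o(t)=0$ otherwise.

**Lemma 7.** *For every selection $X$ one can compute in polynomial time a set $D\subseteq X$ with $p(D)\le2\varepsilon p(X)$ such that, at every date $t$,*
$$
\sum_{o\in X}y_o(t)\ge\delta\quad\Longrightarrow\quad\sum_{o\in D}y_o(t)\ge\sigma .
$$

**Proof:** Sort $X$ by date. For $o=(i,\tau)$ let $t_o$ be the last date $t\ge\tau$ at which the predecessors of $o$ have total $y$-value at least $\delta/2$, if there is such a date.

*Mark* the options pairwise independently, each with probability $\varepsilon$. *Flag* $o$ if $t_o$ exists and the marked predecessors of $o$ have total $y$-value less than $\sigma$ at $t_o$. This total has mean $\mu\ge\varepsilon\delta/2=4\sigma/\varepsilon$ and variance at most $\sigma\mu$. By Chebyshev's inequality, $o$ is flagged with probability at most $4\sigma/\mu\le\varepsilon$.

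Let $D$ consist of the marked and the flagged options. Its expected profit is at most $2\varepsilon p(X)$. Affine maps over a finite field of characteristic two provide a pairwise independent sample space of polynomial size. We enumerate it and take the cheapest $D$.

Consider a date $t$ with $\sum_{o\in X}y_o(t)\ge\delta$. If the marked options contribute at least $\sigma$, we are done. Otherwise let $o$ be any option with date at most $t$ whose predecessors have total value at least $\delta/2$ at $t$. Then $t_o\ge t$. The values of these predecessors do not increase after $t$, so $o$ is flagged.

The other options with date at most $t$ form an initial segment of total value less than $\delta/2+\sigma$. Hence the flagged options contribute at least $\delta/2-\sigma\ge\sigma$. □

**Theorem 8.** *Fix an integer $k\ge1$ and constants $\alpha<1/k$, $\kappa\ge1$ and $\varepsilon>0$. On instances of (ABS) with concentration at most $\alpha$ and lag at most $\kappa$, a feasible selection with profit at least $\big(\frac k{k+1}-\varepsilon\big)v$ can be computed in deterministic polynomial time.*

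**Proof:** We may assume that $\alpha$ and $\kappa$ are rational and that $1/\varepsilon\ge2$ is a power of two. Put $\delta=(1-k\alpha)/\kappa$ and define $\sigma$ as above. Theorem 6 yields a selection $X$ with $p(X)\ge(1-\sigma)v$ and load at most $c_t+\sigma$.

Call an option $(i,\tau)\in X$ *big* at date $t$ if $\tau\le t$ and $w_{it}\ge\sigma$. The dates at which an option is big form an interval. Call a date *crowded* if at least $k+1$ options are big at it.

Consider the problem of choosing a cheapest set $E\subseteq X$ that contains a big option for every crowded date. Its constraint matrix has consecutive ones in every column and is therefore totally unimodular. Giving each option the value $1/(k+1)$ is a fractional solution. So linear programming finds such a set with $p(E)\le p(X)/(k+1)$.

Delete $E$ and the set $D$ of Lemma 7 from $X$. Let $t$ be a date at which $X$ had load greater than $c_t$. If $t$ is crowded, deleting $E$ lowers the load by at least $\sigma$. Otherwise the big options weigh at most $k\alpha c_t$, and the others weigh more than $(1-k\alpha)c_t\ge\delta$. For these other options $y_o(t)$ equals their load, so Lemma 7 applies and deleting $D$ lowers the load by at least $\sigma$.

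The remaining selection is thus feasible. Its profit is at least $\big(\frac k{k+1}-2\varepsilon\big)p(X)$, which gives a ratio of at least $\frac k{k+1}-3\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

### 4.2. A matching hardness bound

We use a standard consequence of the PCP theorem [3] and the reduction of Feige et al. [10]. Let a graph be given whose vertices are partitioned into groups $V_1,\dots,V_b$. For every fixed $\eta>0$ it is NP-hard to distinguish the following two cases:

- *Yes:* some independent set meets every group.
- *No:* every independent set meets at most $\eta b$ groups.

**Theorem 9.** *Fix an integer $k\ge0$ and constants $\alpha>1/(k+1)$, $\kappa>1$ and $\varepsilon>0$. Unless P = NP, (ABS) has no polynomial time $\big(\frac k{k+1}+\varepsilon\big)$-approximation algorithm on instances with concentration at most $\alpha$ and lag at most $\kappa$. This holds even for the area objective, an Italian main loan and a settlement date in every period.*

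**Proof:** Let $1/\eta\ge2$ be an integer and let the graph have $\nu\ge2$ vertices.

*Dates.* There are $n=b\nu/\eta$ dates $0,\dots,n-1$, and $C_{0t}=n-t$. Divide the dates into $b$ consecutive blocks of length $\nu/\eta$. Give each vertex $a\in V_j$ its own *check date* $t_a$ among the last $\nu$ dates of block $j$. The dates of a block before its last $\nu$ dates are called *ordinary*.

*Assets.* Let $\gamma=\gamma_0/n$, where $\gamma_0>0$ is a sufficiently small rational constant depending on $k,\alpha,\kappa,\eta$. Put
$$
s=\frac1{k+1},\qquad s_0=s-3\gamma,\qquad s_1=s+3k\gamma,\qquad\lambda_t=\gamma(2\nu)^{-t-2}.
$$
Note that $ks_0+s_1=1$.

We describe the assets by their *shares* $C_{it}/C_{0t}$. There are $k$ *base assets* with share $s_0$ at all dates. For each vertex $a\in V_j$ there is a *vertex asset* with the following shares.

| Date $t$ | Share |
|---|---|
| before block $j$ | $s_1+\gamma$ |
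| in block $j$, $t\ne t_a$ | $s_1-\gamma$ |
| $t=t_a$ | $s_1-\nu\lambda_t$ |
| after block $j$, check date of a neighbor of $a$ | $2\nu\lambda_t$ |
| any other date after block $j$ | $\lambda_t$ |

All numbers have polynomial length. At any date, the vertex assets of earlier blocks have total share at most $2\nu^2\lambda_t\le\gamma/2$.

Since $2\nu\lambda_{t+1}=\lambda_t$, a share increases only at the asset's own check date. It does so by a factor of at most $1+\beta$, where $\beta=2\gamma/s$. For small $\gamma_0$ we have $\beta\le1/n$, so all outstanding principals are non-increasing. Moreover $(1+\beta)^tC_{0t}$ is a reference schedule, so the lag is at most $e^{\beta n}\le\kappa$. All shares are at most $s_1+\gamma\le\min\{\alpha,s+\eta\}$.

The area objective is the sum over all dates of $C_{0t}$ times the total share of the portfolio. Put $A=\sum_tC_{0t}\ge n^2/2$.

*Yes case.* Select the base assets at date 0. At the first date of each block, select one vertex of the independent set from the corresponding group. At the check date of this vertex, the earlier selected vertices have total share at most $\nu\lambda_t$, as none is its neighbor. At the other dates they have total share at most $\gamma/2$. So the total share always lies in $[1-\gamma,1]$, and $v\ge(1-\eta)A$.

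*No case.* Fix a feasible selection. Call an asset *large* at date $t$ if it has been selected by then and is either a base asset or a vertex asset whose block has not ended. Large assets have share at least $s_0$, and $(k+2)s_0>1$. So at most $k+1$ assets are large at any date.

Suppose that exactly $k+1$ assets are large. If two of them were vertex assets, their total share would be at least
$$
(k-1)s_0+2(s_1-\gamma)=1+(3k+1)\gamma>1 .
$$
Hence they are the $k$ base assets and one vertex asset. This asset belongs to the current block, since otherwise the total share would be at least $1+\gamma$.

Call a block *full* if $k+1$ assets are large at one of its ordinary dates, and let $a$ be the vertex asset among them. At the later date $t_a$ these assets leave a share of only $\nu\lambda_{t_a}$. So the portfolio contains no neighbor of $a$ from an earlier block at that date. The vertices obtained from the full blocks therefore form an independent set, and at most $\eta b$ blocks are full.

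At most $2\eta n$ dates lie in a full block or are not ordinary. Together they contribute at most $2\eta n^2\le4\eta A$. At every other date the total share is at most $k(s+\eta)+\gamma$. Thus
$$
v\le\Big(\frac k{k+1}+(k+5)\eta\Big)A .
$$
For sufficiently small $\eta$, a $\big(\frac k{k+1}+\varepsilon\big)$-approximation distinguishes the two cases. □

**Corollary 10.** *Let $\kappa>1$ and $1/(k+1)<\alpha<1/k$ for an integer $k\ge1$, and assume P ≠ NP. On instances with lag at most $\kappa$ and concentration at most $\alpha$, the supremum of the ratios achievable in polynomial time is $k/(k+1)$. This holds both for arbitrary profits and for the area objective.*

The case $k=0$ of Theorem 9 shows that no constant ratio is possible if assets may be slightly larger than the main loan before they are selected. Theorem 6 applies to these instances as well, so the tolerance in that theorem cannot be dropped.

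## 5. Conclusion and future research

In the general ABS model, neither the number of dates nor the variety of schedules and profits prevents near-optimal selection once a small tolerance is allowed. For bounded lag the tolerance can be taken relative to the current main loan. Without a tolerance, and again for bounded lag, the best ratio is determined by how many of the largest assets are sure to fit under the loan together.

The results are theoretical. The exponent in the running time of ABS-Scheme is exponential in $1/\varepsilon$, and we have made no computational experiments. It would be useful to reduce this dependence, which comes from the profit range $R$ in (3).

Corollary 10 leaves open the boundary values $\alpha=1/k$ and the case of lag exactly 1. The reduction in Theorem 9 also uses irregular schedules with exponentially small residual balances. It therefore does not exclude a strictly feasible approximation scheme for French contracts with arbitrary profits. Finally, our model is deterministic, and policies that react to random prepayments remain to be studied.
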